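# Normalizing Constant Estimation for Unstable Linear Diffusions: The Exponential Cost of Unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the cost of estimating the normalizing constant of a partially observed, unstable linear diffusion grows with the number $n$ of observations. The data come from the model and accuracy is relative mean square error (MSE). Cost is the number of evaluations of the observation density, in the worst case over densities on the unit interval that are Lipschitz in the state and lie between $1/c$ and $c$. For typical data and a small fixed error, the optimal cost is $e^{n\Lambda+o(n)}$ among all algorithms and $e^{n\Lambda'+o(n)}$ among unbiased ones, with explicit rates $0<\Lambda<\Lambda'$. Positive estimates built from particle filters attain both rates. When error and cost are averaged over the data, we find for each $\gamma\ge2$, up to powers of $n$, the smallest $C(n)$ such that an MSE of $\varepsilon^2$ always costs at most $C(n)\varepsilon^{-\gamma}$. The case $\gamma=2.5$ shows how far the time dependence of the multilevel bound of Jasra, Kamatani, Osei and Zhou can be improved.

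## 1 Introduction

We study the normalizing constant, or marginal likelihood, of a diffusion observed with noise at times $1,\dots,n$. Estimates of it are used to compare models. When they are unbiased and non-negative, they can also be used in exact Markov chain Monte Carlo algorithms [1]. These two properties can be hard to obtain together [14].

Jasra, Kamatani, Osei and Zhou [16] build two estimates from the multilevel particle filter of [15]. The first is unbiased for a discretized model and may be negative. The second is non-negative and biased. They obtain the same work bound for both, $C(n)\varepsilon^{-2.5}$ for an MSE of order $\varepsilon^2$, and leave $C(n)$ unspecified. They conjecture that, under conditions like those of [6], sample sizes linear in $n$ control the relative variance.

The power of $\varepsilon$ has since been reduced. Antithetic schemes give $\varepsilon^{-2}\log(\varepsilon)^2$ for the filter [17]. For elliptic diffusions with bounded $C^1$ coefficients, exact simulation [3] lets an ordinary particle filter reach $\varepsilon^{-2}$. Variance linear in $n$ is known for ordinary particle filters under mixing or drift conditions [6, 20]. The assumptions of [16] contain no such condition, and they admit unstable linear signals.

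For these signals we compute the best dependence on $n$ that any algorithm can achieve. It is exponential, and the rate is strictly larger for unbiased estimates than for biased ones. The gap is present for typical data sets, so it is not caused by averaging over rare ones. Requiring positivity changes neither rate. We also show that the best constant $C(n)$ depends on the power of $\varepsilon$ that accompanies it. All of these statements concern relative MSE, data from the model, and the worst observation density in a fixed bounded Lipschitz class.

The negative results on long time horizons that we know of concern particular particle methods [5, 10], or methods without lookahead [13]. Our lower bounds allow any adaptive algorithm that has all the data in advance. For importance sampling, Chatterjee and Diaconis [7] showed that the Kullback–Leibler divergence, rather than the variance, determines the sample size. Block and Shetty [4] treat general $f$-divergences using medians of means. The gap that we find has the same origin. Here it is proved against every unbiased algorithm, with matching sequential upper bounds. Lower bounds over all unbiased estimates go back to survey sampling [12].

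Several ideas in the proofs are borrowed. Random instances made of independent cells are used in [11]. The view of an unstable linear system as a source of messages for a noisy channel is developed in [19], and our instance is a random code in Shannon's sense. Its largest likelihood terms behave as in Derrida's random energy model [9]. Bounds for particle methods through $\chi^2$-divergences appear in [13].

Section 2 describes the model and the notions of cost. Section 3 constructs the two estimates. Section 4 states the theorems and Section 5 applies them to examples. The proofs are in the appendix.

## 2 Set Up

### 2.1 Model

Let
$$
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d. \tag{1}
$$
Only the Markov chain $(X_k)_{k\ge0}$ matters below, and $Q$ denotes its transition density. Given the signal, the observations $Y_k\in[0,1)$ are independent with densities $G(X_k,\cdot)$.

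Fix $c>1$ and $\kappa>0$. Let $\mathcal G$ be the class of measurable $G$ such that, for all $x,x',y$,
$$
\int_0^1G(x,y')\,dy'=1,\qquad c^{-1}\le G(x,y)\le c,\qquad |G(x,y)-G(x',y)|\le\kappa|x-x'|.
$$
These are the conditions (A1) of [16], with non-strict inequalities. We write $Y=Y_{1:n}$. The quantity to be estimated is $p_n=p_n(Y)$, where
$$
p_k(y_{1:k})=\mathbb E\Big[\prod_{j=1}^kG(X_j,y_j)\Big].
$$

The lower bounds use the following assumption.

**(L)** $X_k=FX_{k-1}+\xi_k$, where the $\xi_k$ are i.i.d. centred non-degenerate Gaussian vectors, and
$$
H:=\sum_{i=1}^d\log\big(1\vee|\lambda_i(F)|\big)>0 .
$$

Here $\lambda_i(F)$ are the eigenvalues of $F$. Suppose that $a(x)=Ax$, that $b$ is a constant invertible matrix, and that $A$ has an eigenvalue with positive real part. Then (L) holds with $H=\sum_i(\operatorname{Re}\lambda_i(A))^+$. Such a diffusion is smooth, uniformly elliptic and globally Lipschitz, as [16] requires.

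The upper bounds need only the following.

**(V)** There are $H>0$ and $B\ge1$ such that $Q\le B$ and, for all $1\le k\le n$, some Borel set $D_{k,n}$ of volume at most $Bn^Be^{Hk}$ satisfies $\mathbb P(X_k\notin D_{k,n})\le c^{-2n}$.

Proposition E.1 shows that (L) implies (V) with the same $H$. It also verifies (V) for a class of non-linear diffusions.

### 2.2 Algorithms and Cost

An algorithm knows the law of the signal, the numbers $c,\kappa,n,\varepsilon$ and the data $Y$. It has an independent random seed. It evaluates $G$ at adaptively chosen points, stops after an almost surely finite number $T$ of evaluations, and returns a real number $\widehat p$. All its rules are measurable. Other computation is free, including exact simulation of the signal. The algorithm is *unbiased* if $\mathbb E_G[\widehat p\mid Y]=p_n$ almost surely for every $G\in\mathcal G$. The subscript indicates that the data are generated from the model with density $G$.

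Let $0<\varepsilon\le1$. The criterion for **typical data** is
$$
\inf_{G\in\mathcal G}\ \mathbb P_G\Big(\mathbb E_G[T\mid Y]\le\bar T\ \text{ and }\ \mathbb E_G\big[(\widehat p/p_n-1)^2\mid Y\big]\le\varepsilon^2\Big)\ge1-\varepsilon. \tag{2}
$$
The **averaged** criterion is
$$
\sup_{G\in\mathcal G}\mathbb E_G[T]\le\bar T,\qquad \sup_{G\in\mathcal G}\mathbb E_G\big[(\widehat p/p_n-1)^2\big]\le\varepsilon^2. \tag{3}
$$
Let $\mathcal T(n,\varepsilon)$ be the infimum of the $\bar T$ for which some algorithm satisfies (2). Define $\mathcal C(n,\varepsilon)$ in the same way from (3). We write $\mathcal T^{\rm u}$ and $\mathcal C^{\rm u}$ when only unbiased algorithms are allowed.

## 3 Particle Filters

### 3.1 Algorithm

Put $G_k=G(\cdot,Y_k)$, $\widehat p_0=1$ and $\Phi_1=Q(x_0,\cdot)$. At time $k$, the bootstrap filter draws $N_k$ conditionally independent particles from $\Phi_k$. With $\eta_k^N$ their empirical measure, it sets
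$$
\widehat p_k=\widehat p_{k-1}\,\eta_k^N(G_k),\qquad \Phi_{k+1}(\varphi)=\frac{\eta_k^N(G_kQ\varphi)}{\eta_k^N(G_k)}.
$$
This uses $\sum_kN_k$ evaluations of $G$. Under (L) the total work is of the same order.

### 3.2 Estimation of Normalizing Constants

The **unbiased estimator** uses a hierarchy of pilot filters to choose the $N_k$. Fix $N\ge1$ and set $\bar l=\lceil2n\log_2c\rceil$. For $l=0,\dots,\bar l$, let $(\widetilde p^{\,l}_k)_{k\le n}$ come from independent bootstrap filters with $2^lN$ particles. A pilot is simulated only if its value is requested.

Run a further filter with fresh randomness. At time $k$ it inspects $l=0,1,\dots$ in turn and takes
$$
l_k=\min\{l:\ \widehat p_{k-1}\le2^l\,\widetilde p^{\,l}_{k-1}\},\qquad N_k=2^{l_k}N. \tag{4}
$$
Every likelihood estimate lies in $[c^{-n},c^n]$, so $l_k\le\bar l$. The output of this filter is denoted $\widehat p^{\,\rm u}$. The rule adds particles when the running estimate appears too large.

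The **biased estimator** $\widehat p^{\,\rm b}$ is the median of the estimates from five independent bootstrap filters with $N$ particles each. Both estimators are strictly positive.

## 4 Theoretical Results

### 4.1 The Rates

Let $S_m$ be a sum of $m$ independent steps, equal to $\log c$ with probability $c/(c+1)$ and to $-\log c$ otherwise. Set
$$
\psi(s)=\log\mathbb E[e^{sS_1}]=\log\frac{c^{1+s}+c^{-s}}{c+1},\qquad I=\psi'(0)=\frac{c-1}{c+1}\log c .
$$
Define $\Lambda$ on $[0,1]$ by
$$
\frac1{\Lambda(s)}=\frac1H+\frac{s}{\psi(s)}\quad(s>0),\qquad \frac1{\Lambda(0)}=\frac1H+\frac1I .
$$
Since $\psi$ is strictly convex and $\psi(0)=0$, the function $\Lambda$ is continuous and strictly increasing, with $0<\Lambda<H$.

For $\gamma\ge2$, let $s_\gamma$ and $s_*$ be the unique solutions in $(0,1)$ of
$$
\psi(s_\gamma)=(2/\gamma-s_\gamma)H,\qquad 2\psi(s_*)=(1-s_*)H. \tag{5}
$$
Then $s_*<s_2$, and $s_\gamma$ decreases strictly to $0$ as $\gamma\to\infty$. Substitution gives
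$$
\Lambda(s_\gamma)=\frac{\gamma\,\psi(s_\gamma)}2,\qquad \Lambda(s_*)=\frac{2\psi(s_*)}{1+s_*}. \tag{6}
$$

### 4.2 Main Theorems

**Theorem 4.1 (typical data).** *Assume (L). There is $\varepsilon_0>0$, depending on the signal, $c$ and $\kappa$, such that for each fixed $\varepsilon\in(0,\varepsilon_0]$,*
$$
\lim_{n\to\infty}\frac1n\log\mathcal T(n,\varepsilon)=\Lambda(0)\ <\ \Lambda(s_*)=\lim_{n\to\infty}\frac1n\log\mathcal T^{\rm u}(n,\varepsilon).
$$

**Theorem 4.2 (averaged data).** *Assume (L). As $n\to\infty$:*

1. *For each $\gamma\ge2$, $\ \log\sup_{0<\varepsilon\le1}\varepsilon^\gamma\,\mathcal C(n,\varepsilon)=n\Lambda(s_\gamma)+\mathcal O(\log n)$.*
2. *For each fixed $\varepsilon\in(0,1]$, $\ \log\mathcal C^{\rm u}(n,\varepsilon)=n\Lambda(s_2)+\mathcal O(\log n)$.*
3. *For each fixed $\varepsilon\in(0,\varepsilon_0]$, $\ \log\mathcal C(n,\varepsilon)=n\Lambda(0)+o(n)$.*

**Theorem 4.3 (upper bounds).** *Assume (V) and let $\gamma\ge2$. There is $C<\infty$ such that each of the following holds for all $n\ge2$ and $\varepsilon\in(0,1]$, with a choice of $N$ that depends on neither $G$ nor the data.*

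1. *$\widehat p^{\,\rm b}$ satisfies (3) with a deterministic cost of at most $n^Ce^{n\Lambda(s_\gamma)}\varepsilon^{-\gamma}$.*
2. *$\widehat p^{\,\rm u}$ is unbiased and satisfies (3) with $\bar T=n^Ce^{n\Lambda(s_2)}\varepsilon^{-2}$.*
3. *$\widehat p^{\,\rm u}$ is unbiased and satisfies (2) with $\bar T=n^Ce^{n\Lambda(s_*)}\varepsilon^{-4}$.*

*Proof of Theorem 4.3.* The constant $C$ may increase from line to line. Appendix A defines functions $\Gamma_r$ of the data. With $\theta=(1+s_*)/2$, Proposition A.2 and (5) give
$$
\mathbb E_G[\Gamma_{2/\gamma}]\le n^Ce^{n\psi(s_\gamma)},\qquad \mathbb E_G[\Gamma_1^{\theta}]\le n^Ce^{n\psi(s_*)}. \tag{7}
$$
Part 1 follows from Proposition C.1 and (6), with $N=\lceil(480\,n^Ce^{n\psi(s_\gamma)}\varepsilon^{-2})^{\gamma/2}\rceil$.

For parts 2 and 3, apply Proposition B.1 with $N=\lceil(\bar l+1)\bar\Gamma\varepsilon^{-2}\rceil$. In part 2 take $\bar\Gamma=n^Ce^{n\Lambda(s_2)}$, which bounds the mean of $\Gamma_1$. In part 3 take $\bar\Gamma=n^Ce^{n\Lambda(s_*)}\varepsilon^{-2}$. By (6), (7), Markov's inequality and $\theta>1/2$, this bounds $\Gamma_1$ with probability at least $1-\varepsilon$. ∎

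*Proof of Theorems 4.1 and 4.2.* The lower bounds are Propositions D.2 and D.3. The upper bounds for unbiased algorithms, and that in Theorem 4.2(1), are contained in Theorem 4.3.

For the remaining two, apply Theorem 4.3(1) with $\varepsilon^{3/2}$ in place of $\varepsilon$. By Markov's inequality, $\widehat p^{\,\rm b}$ then satisfies both (2) and (3). Its cost has exponential rate at most $\Lambda(s_\gamma)$, which tends to $\Lambda(0)$ as $\gamma\to\infty$. ∎

Consider now a work bound $C(n)\varepsilon^{-2.5}$ for relative MSE $\varepsilon^2$, valid over $\mathcal G$. Under (L), no algorithm can have $C(n)$ smaller than $e^{n\Lambda(s_{2.5})}$ by more than a power of $n$. For an unbiased algorithm the rate rises to $\Lambda(s_2)$. Both rates are attained.

**Remark 4.1.** The lower bounds are minimax, and the difficult $G$ depends on $n$. They do not contradict the conjecture in [16], which refers to additional mixing conditions. They show that the assumptions stated in [16] do not suffice for polynomial cost in $n$. The cost of unbiasedness is also specific to mean square accuracy. By Proposition A.1 and (7), one bootstrap filter with $\lceil e^{n\lambda}\rceil$ particles, which is unbiased, has relative error tending to zero *in probability* whenever $\lambda>\Lambda(0)$.

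## 5 Examples

**Unstable Ornstein–Uhlenbeck process.** Let $d=1$ and $dX_t=HX_t\,dt+dW_t$ with $H>0$. Table 1 gives the rates for $H=c=2$, obtained by solving (5) numerically.

| Quantity | All algorithms | Unbiased algorithms |
|---|---|---|
| Cost for small fixed $\varepsilon$, typical data | 0.207 | 0.310 |
| Cost for small fixed $\varepsilon$, averaged | 0.207 | 0.321 |
| Best $C(n)$ in $C(n)\varepsilon^{-2.5}$, averaged | 0.304 | 0.321 |
| Best $C(n)$ in $C(n)\varepsilon^{-2}$, averaged | 0.321 | 0.321 |

*Table 1: Exponential rates per observation.*

As $H\to\infty$, the ratio $\Lambda(s_*)/\Lambda(0)$ tends to $\psi(1)/I$, and this tends to $2$ as $c\downarrow1$. Unbiasedness can therefore almost square the cost.

The first estimate of [16] is unbiased for $p_n^L$, the normalizing constant of the Euler model with step $2^{-L}$. That model itself satisfies (L), so for fixed $L$ the theorems apply to it, with its own value of $H$. When the data come from the diffusion, the discretization imposes a larger cost.

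**Proposition 5.1.** *For this diffusion there are $G\in\mathcal G$, $\varepsilon_1>0$ and $C<\infty$ with the following property. Let $n\ge2$, $L\ge0$ and $\varepsilon\le\varepsilon_1$. If $\mathbb E_G[\widehat p\mid Y]=p_n^L$ and $\widehat p$ meets the error requirement of (2) or (3) for $G$, then $2^L\ge e^{Hn}/C$.*

The proof is in Appendix E. One Euler transition takes $2^L$ steps and $\Lambda(s_2)<H$. Hence $\widehat p^{\,\rm u}$ needs exponentially less work than that estimate in this example.

**Non-linear diffusions.** Suppose that $a$ is $K$-Lipschitz with $K>0$, that $b$ is bounded and Lipschitz, and that $bb^T$ is uniformly positive definite. By Proposition E.1, Theorem 4.3 holds with $H=dK$. The choice $a(x)=Kx$, $b=I_d$ shows that the resulting rates cannot be lowered over this class. For non-linear signals the upper bounds count evaluations of $G$ and exact transitions. They do not include the work of producing a transition.

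## Appendix A: Set Up

### A.1 Basic Notation

Let $\eta_k$ be the law of $X_k$ given $Y_{1:k-1}$, and $\widehat\eta_k$ its law given $Y_{1:k}$. For $1\le k\le t\le n$ define
$$
\beta_{t+1,t}=1,\qquad \beta_{k,t}=\frac{G_k\,Q\beta_{k+1,t}}{\eta_k(G_k)} .
$$
Thus $\beta_{k,t}(x)$ is the density of $Y_{k:t}$ given $X_k=x$, divided by its density given $Y_{1:k-1}$. In particular $\eta_k(\beta_{k,t})=1$. For $0<r\le1$ put
$$
\chi_{k,t}(r)=\eta_k(\beta_{k,t}^{1+r}),\qquad \Gamma_r=\sum_{1\le k\le t\le n}\chi_{k,t}(r).
$$

### A.2 Particle Error for Given Data

The data are held fixed in this subsection and in Appendices B and C. Let $\mathcal F_0$ be generated by the pilot filters, if there are any. Let $\mathcal F_k$ include, in addition, the particles up to time $k$. Each $N_k$ is $\mathcal F_{k-1}$-measurable. Put $Z_k=\widehat p_k/p_k$, with $Z_0=1$.

For bounded $\varphi$ we have
$$
\mathbb E[\eta_k^N(\varphi)\mid\mathcal F_{k-1}]=\Phi_k(\varphi),\qquad Z_k\Phi_{k+1}(\varphi)=\frac{Z_{k-1}\,\eta_k^N(G_kQ\varphi)}{\eta_k(G_k)}.
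$$
Induction and a telescoping sum give the standard identities (see [8])
$$
\mathbb E[Z_{k-1}\Phi_k(\varphi)\mid\mathcal F_0]=\eta_k(\varphi),\qquad Z_t-1=\sum_{k=1}^tZ_{k-1}(\eta_k^N-\Phi_k)(\beta_{k,t}). \tag{8}
$$
The summands are martingale differences.

**Proposition A.1.** *If $N_k=N$ for all $k$, then for $0<r\le1$,*
$$
\mathbb E\Big[1\wedge\max_{t\le n}(Z_t-1)^2\Big]\le16\,N^{-r}\,\Gamma_r .
$$

*Proof.* Let $\tau=\min\{k:Z_k>2\}$. On $\{\tau\ge t\}$ we may multiply the $k$th summand in (8) by the $\mathcal F_{k-1}$-measurable indicator $1_{\{\tau\ge k\}}$. Split each summand into its $N$ single-particle terms. Ordered by time and then by particle, these are martingale differences.

The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_id_i|^{1+r}\le2\sum_i\mathbb E|d_i|^{1+r}$ for martingale differences $d_i$. Centring multiplies a moment of order $1+r$ by at most $2^{1+r}$. Also $Z_{k-1}^{1+r}\le2^rZ_{k-1}$ on $\{\tau\ge k\}$. Hence
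$$
\mathbb E\big[|Z_t-1|^{1+r}1_{\{\tau\ge t\}}\big]\le16N^{-r}\sum_{k=1}^t\mathbb E\big[Z_{k-1}\Phi_k(\beta_{k,t}^{1+r})\big]=16N^{-r}\sum_{k=1}^t\chi_{k,t}(r).
$$
To finish, sum over $t$ and use
$$
1\wedge\max_{t\le n}(Z_t-1)^2\le\sum_{t=1}^n|Z_t-1|^{1+r}1_{\{\tau\ge t\}} .
$$
This holds because the term $t=\tau$ exceeds one if $\tau\le n$, and otherwise every indicator equals one. ∎

### A.3 Bounds for Data from the Model

**Proposition A.2.** *Assume (V). There is $C<\infty$ such that, for $n\ge2$, $1\le k\le t\le n$ and $G\in\mathcal G$,*
$$
\mathbb E_G[\chi_{k,t}(r)]\le n^Ce^{(r-s)Hk+\psi(s)(t-k)}\qquad(0<s\le r\le1), \tag{9}
$$
$$
\mathbb E_G\big[\chi_{k,t}(1)^{(1+s)/2}\big]\le n^Ce^{(1-s)Hk/2+\psi(s)(t-k)}\qquad(0<s\le1). \tag{10}
$$

*Proof.* If $t=k$, then $\chi_{k,t}(r)\le c^2$. Let $m=t-k\ge1$ and condition on $Y_{1:k}$.

*Partition of the state space.* The conditional density $\mu=\widehat\eta_kQ$ of $X_{k+1}$ is at most $B$. Put $V=Bn^Be^{H(k+1)}$ and $J=\lceil\log(BVc^{2n})\rceil=\mathcal O(n)$. For $0\le j<J$ let
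$$
E_j=\{x\in D_{k+1,n}:\ Be^{-j-1}<\mu(x)\le Be^{-j}\},
$$
and let $E_J$ be the rest of $\mathbb R^d$. With $\pi_j=\mu(E_j)$,
$$
\pi_j\le BVe^{-j}\quad(j<J),\qquad \mathbb E_G[\pi_J]\le c^{-2n}+BVe^{-J}\le2c^{-2n}. \tag{11}
$$
A set $E_j$ with $j<J$ and $\pi_j=0$ is Lebesgue null and is omitted.

For $z\in[0,1)^m$ write $g(z)=\prod_{i=1}^mG(X_{k+i},z_i)$. Define
$$
f_j(x,z)=\mathbb E[1_{E_j}(X_{k+1})g(z)\mid X_k=x],\qquad q_j(z)=\widehat\eta_k(f_j(\cdot,z)),
$$
$$
\alpha_j(z)=\mathbb E[1_{E_j}(X_{k+1})g(z)^{1+s}\mid Y_{1:k}].
$$
Then $q=\sum_jq_j$ is the conditional density of $Y_{k+1:t}$. At $z=Y_{k+1:t}$ we have $\beta_{k,t}=\frac{G_k}{\eta_k(G_k)}\sum_jf_j/q$. Consequently
$$
\chi_{k,t}(r)\le c^2(J+1)\sum_{j=0}^J\Theta_j(r),\qquad \Theta_j(r):=\frac{\widehat\eta_k(f_j^{1+r})}{q^{1+r}}. \tag{12}
$$

*The term $j=J$.* Since $f_J/q\le c^{2n}$, we have $\Theta_J(r)\le c^{2n}q_J/q$. Since $\int q_J\,dz=\pi_J$, (11) gives $\mathbb E_G[\Theta_J(r)]\le2$. By Jensen's inequality, $\mathbb E_G[\Theta_J(1)^{(1+s)/2}]\le2$ as well.

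*The terms $j<J$.* Put $K_j=eBV/\pi_j$. On $E_j$, for every $x$, we have $Q(x,\cdot)\le B\le e^{j+1}\mu\le K_j\mu$. Together with Jensen's inequality, this gives
$$
f_j\le K_jq_j,\qquad f_j^{1+s}\le K_j\alpha_j,\qquad \widehat\eta_k(f_j^{1+s})\le\alpha_j. \tag{13}
$$
Proposition A.3 below, applied conditionally on $X_{k+1}\in E_j$, gives
$$
\int\alpha_j\,q_j^{-s}\,dz\le\pi_j^{1-s}e^{m\psi(s)}. \tag{14}
$$
Using $q\ge q_j$ and the first and third bounds in (13),
$$
\int q\,\Theta_j(r)\,dz\le K_j^{r-s}\int\alpha_jq_j^{-s}\,dz\le(eBV)^{r-s}\pi_j^{1-r}e^{m\psi(s)} .
$$
The second and third bounds in (13) give $\widehat\eta_k(f_j^2)\le(K_j\alpha_j)^{(1-s)/(1+s)}\alpha_j$. Therefore
$$
\int q\,\Theta_j(1)^{(1+s)/2}dz\le K_j^{(1-s)/2}\int\alpha_jq_j^{-s}\,dz\le(eBV\pi_j)^{(1-s)/2}e^{m\psi(s)} .
$$
Now use $\pi_j\le1$ and sum over $j$ in (12). For (10), use also the subadditivity of $x\mapsto x^{(1+s)/2}$. ∎

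The next inequality allows arbitrary dependence between the factors. This is why no mixing condition is needed.

**Proposition A.3.** *Let $g_1,\dots,g_m$ be random probability densities on $[0,1)$ with values in $[c^{-1},c]$, and let $g(z)=\prod_ig_i(z_i)$. For $0<s\le1$,*
$$
\int_{[0,1)^m}\frac{\mathbb E[g(z)^{1+s}]}{\mathbb E[g(z)]^{s}}\,dz\le e^{m\psi(s)} .
$$

*Proof.* Let $c_1x-c_0$ be the line that meets $x^{1+s}$ at $c^{-1}$ and $c$. By convexity it lies above $x^{1+s}$ between these points, and $c_0\ge0$. Since $1=\frac1{c+1}c+\frac c{c+1}c^{-1}$, we have $c_1-c_0=e^{\psi(s)}$.

Thus $\widetilde g_i=e^{-\psi(s)}(c_1g_i-c_0)$ is a positive probability density, and
$$
g_i^{1+s}\le e^{\psi(s)}\widetilde g_i,\qquad g_i=P_\rho\widetilde g_i .
$$
Here $\rho=1-c_0/c_1\in(0,1]$ and $P_\rho\varphi=\rho\varphi+(1-\rho)\int\varphi$. The operators $P_\rho$ are Markov and self-adjoint, and $P_\rho=P_{\sqrt\rho}^2$.

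Let $P=P_{\sqrt\rho}^{\otimes m}$ and $f(z)=\mathbb E[\prod_i\widetilde g_i(z_i)]$. Then $\mathbb E[g^{1+s}]\le e^{m\psi(s)}f$ and $\mathbb E[g]=P^2f$. Jensen's inequality and self-adjointness give
$$
\int\frac f{P^2f}\le\int f\,P\Big(\frac1{Pf}\Big)=\int\frac{Pf}{Pf}=1 .
$$
Since $f$ is a probability density, $\int f\,(P^2f)^{-s}\le(\int f/P^2f)^s\le1$. ∎

## Appendix B: The Unbiased Estimator

**Proposition B.1.** *For every data set, $\mathbb E[\widehat p^{\,\rm u}]=p_n$ and*
$$
\mathbb E\big[(\widehat p^{\,\rm u}/p_n-1)^2\big]\le\frac{(\bar l+1)\Gamma_1}N,\qquad \mathbb E[T]\le3n\big\{(1+2n\bar l)N+64\,\bar l\,\Gamma_1\big\}.
$$

*Proof.* Unbiasedness follows from (8). Put $\widetilde Z^l_k=\widetilde p^{\,l}_k/p_k$. These variables are $\mathcal F_0$-measurable and have mean one. By (4),
$$
Z_{k-1}/N_k\le N^{-1}\sum_{l=0}^{\bar l}\widetilde Z^l_{k-1}.
$$
The two identities in (8) then give
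$$
\mathbb E[(Z_n-1)^2\mid\mathcal F_0]\le\sum_{k=1}^n\mathbb E\Big[\frac{Z_{k-1}^2}{N_k}\Phi_k(\beta_{k,n}^2)\,\Big|\,\mathcal F_0\Big]\le\frac1N\sum_{k=1}^n\chi_{k,n}(1)\sum_{l=0}^{\bar l}\widetilde Z^l_{k-1}.
$$
Taking expectations proves the variance bound.

Let $l^*=\max_kl_k$. Only the pilots with $l\le l^*$ are simulated, so $T\le3nN2^{l^*}$. If $l^*>l$, then for some $k<n$ either $Z_k>2^{l-1}$ or $\widetilde Z_k^l<1/2$. Markov's inequality and Proposition A.1 give
$$
\mathbb P(l^*>l)\le n2^{1-l}+\frac{64\,\Gamma_1}{2^lN}.
$$
Insert this in $\mathbb E[2^{l^*}]=1+\sum_{l<\bar l}2^l\,\mathbb P(l^*>l)$. ∎

## Appendix C: The Biased Estimator

**Proposition C.1.** *For every data set and $0<r\le1$,*
$$
\mathbb E[(\widehat p^{\,\rm b}/p_n-1)^2]\le480\,N^{-r}\Gamma_r .
$$

*Proof.* For one filter put $\phi(x)=\mathbb P(|Z_n-1|>x)$ and
$$
v=\mathbb E[1\wedge(Z_n-1)^2]=\int_0^12x\phi(x)\,dx .
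$$
The variable $Z_n$ is positive with mean one. So for $x\ge1$ we have $\phi(x)\le v$ and $\phi(x)\le1/x$, and also $\int_1^\infty\phi\le1$.

If the median of five values differs from one by more than $x$, then at least three of the values do. Hence
$$
\mathbb E[(\widehat p^{\,\rm b}/p_n-1)^2]\le10\int_0^\infty2x\,\phi(x)^3dx\le10v+20v .
$$
Apply Proposition A.1. ∎

## Appendix D: Lower Bounds

Assume (L). Fix $1\le k<n$ and put $m=n-k$. Constants below do not depend on $k$ or $n$. In the construction, the signal spreads over about $e^{Hk}$ cells during the first $k$ steps. Each cell then emits its own random codeword during the last $m$ steps.

### D.1 A Random Observation Density

Let $\mathsf U$ be the real invariant subspace of $F$ for the eigenvalues of modulus greater than one. Let $d_0$ be its dimension and $\Pi$ the spectral projection onto it. On $\mathsf U$ the map $F$ is invertible and $|\det F|=e^H$. Give $\mathsf U$ a Euclidean norm in which $\|F^{-1}\|\le\vartheta<1$, and write $\mathsf B(u,R)$ for its open balls.

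Put $U_j=\Pi X_j$ and $\bar U_j=F^{-j}U_j$, so that $\bar U_j-\bar U_{j-1}=F^{-j}\Pi\xi_j$. Choose $R\ge2c\|\Pi\|/\kappa$ so large that
$$
\mathbb P\Big(\sum_{j\ge1}\vartheta^j|\Pi\xi_j|\le R\Big)\ge\frac12 .
$$
Choose $v\in\mathsf U$ with $\vartheta(|v|+4R)<|v|-4R$, and let $D=\mathsf B(v,4R)$. Comparing norms shows that the sets $F^jD$ and $-F^jD$, $j\ge0$, are all disjoint.

Let $u_1,\dots,u_M$ be a maximal subset of $F^k\mathsf B(v,R)$ with mutual distances at least $6R$. The balls $\mathsf B(u_i,6R)$ cover this set, so
$$
M\ge6^{-d_0}e^{Hk}. \tag{15}
$$
The balls $\mathsf B(u_i,3R)$ are disjoint and lie in $F^kD$. Therefore the sets
$$
O_{ij}=\{x:\ |F^{-j}\Pi x-u_i|<3R\},\qquad 1\le i\le M,\quad 1\le j\le m,
$$
are disjoint, and $\Pi O_{ij}\subset F^{k+j}D$. Write $O_i=\bigcup_jO_{ij}$.

Let $g_0$ have period one, with value $c$ on $[0,\frac1{c+1})$ and value $c^{-1}$ on $[\frac1{c+1},1)$. Let $\phi(u)=1\wedge(3-|u|/R)^+$. For $\omega=(\omega_{ij})\in[0,1)^{M\times m}$ define
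$$
G_\omega(x,y)=1+\sum_{i,j}\phi(F^{-j}\Pi x-u_i)\,\{g_0(y-\omega_{ij})-1\}.
$$
The $(i,j)$ summand vanishes outside $O_{ij}$ and is $c\|\Pi\|/R$-Lipschitz in $x$. Each $G_\omega(x,\cdot)$ is thus a mixture of the uniform density and one shift of $g_0$, and $G_\omega\in\mathcal G$.

Write $p=p(\omega,Y)$ for the corresponding normalizing constant, and put
$$
\ell_i=\prod_{j=1}^mg_0(Y_{k+j}-\omega_{ij}).
$$
Let $\delta_1>0$ be the infimum of the Gaussian density of $\bar U_1$ on $D\cup(-D)$. Set $\delta=\frac14\delta_1\operatorname{vol}\mathsf B(0,R)\le1$ and $w=\delta e^{-Hk}$. We claim that
$$
p\ge\delta,\qquad p\ge w\sum_{i=1}^M\ell_i,\qquad 6^{-d_0}\delta\le wM\le1. \tag{16}
$$

For the first bound, consider the event that $|\bar U_1+v|<R$ and $\sum_{j\ge2}\vartheta^j|\Pi\xi_j|\le R$. It has probability at least $2\delta$. On it $U_j\in-F^jD$ for every $j\ge1$, so every likelihood factor equals one.

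For the other bounds, consider the disjoint events
$$
\mathcal A_i=\{|U_k-u_i|\le R\}\cap\Big\{\sum_{j=2}^k\vartheta^j|\Pi\xi_j|\le R\Big\}\cap\Big\{\sum_{j\ge1}\vartheta^j|\Pi\xi_{k+j}|\le R\Big\}.
$$
On $\mathcal A_i$ we have $\bar U_j\in D$ for $1\le j\le k$, so the first $k$ likelihood factors equal one. Also $|F^{-j}U_{k+j}-u_i|\le2R$ for $j\ge1$, so the product of the last $m$ factors is $\ell_i$.

The last two conditions in $\mathcal A_i$ are independent of each other and of $\bar U_1$. Together they have probability at least $1/4$. Given $\xi_2,\xi_3,\dots$ satisfying them, the first condition asks $\bar U_1$ to lie in a subset of $D$ of volume $e^{-Hk}\operatorname{vol}\mathsf B(0,R)$. Thus $\mathbb P(\mathcal A_i)\ge w$. With (15), this proves (16).

Under the law $\mathbb Q$, let all the $\omega_{ij}$ and $Y_j$ be independent and uniform, and independent of the seed. Then $\bar{\mathbb P}=p\,\mathbb Q$ is the law obtained by drawing $\omega$ uniformly and generating the data from $G_\omega$. Under $\mathbb Q$ and given $Y$, the $\ell_i$ are i.i.d. and
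$$
\mathbb E_{\mathbb Q}[\ell_i\,\varphi(\log\ell_i)\mid Y]=\mathbb E[\varphi(S_m)]. \tag{17}
$$
We say that an algorithm *opens row $i$* if it evaluates $G_\omega(x,y)$ at some $x\in O_i$. One evaluation opens at most one row. Changing an unopened row of $\omega$ does not change the run.

We will also use a binomial estimate. Fix $s>0$ and suppose that $z-m\psi'(s)$ stays bounded as $m\to\infty$. Then there is $\delta_2>0$ such that, for large $m$,
$$
\mathbb P(z\le S_m\le z+2\log c)\ge\delta_2\,m^{-1/2}e^{m\psi(s)-sz}. \tag{18}
$$
To see this, tilt the law by $e^{sS_m-m\psi(s)}$, which moves the mean to $m\psi'(s)$. The interval contains a possible value of $S_m$, and the local de Moivre–Laplace theorem applies to that value.

### D.2 Arbitrary Algorithms

**Proposition D.1.** *If $\mathbb E_G[T]\le\delta M/8$ for all $G\in\mathcal G$, then*
$$
\sup_{G\in\mathcal G}\mathbb P_G\big(|\widehat p/p_n-1|\ge\tfrac12\big)\ge\frac{\delta wM}4\,\mathbb P\big(S_m\ge Hk+\log(24/\delta)\big).
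$$

*Proof.* Let $\mathcal H$ be generated by $Y$, the seed, the set of opened rows and their contents. For a fixed set of rows, the event that exactly these are opened depends only on $Y$, the seed and their contents. Hence, under $\mathbb Q$ and given $\mathcal H$, the unopened rows are still independent and uniform.

By (16), $\mathbb E_{\mathbb Q}[T]\le\delta^{-1}\mathbb E_{\bar{\mathbb P}}[T]\le M/8$. Also $\mathbb E_{\mathbb Q}[p]=1$, so $\mathbb Q(p>8)\le1/8$. By Markov's inequality there is an $\mathcal H$-measurable event, of $\mathbb Q$-probability at least $1/2$, on which at least $M/2$ rows are unopened and $\mathbb Q(p\le8\mid\mathcal H)\ge1/2$. Work on this event and put $\mathcal E=\{|\widehat p/p-1|\ge1/2\}$.

If $\widehat p>12$, then $p\le8$ implies $\mathcal E$. Thus $\mathbb E_{\mathbb Q}[p1_{\mathcal E}\mid\mathcal H]\ge\delta/2$.

If $\widehat p\le12$, then $p\ge24$ implies $\mathcal E$. By (16), $p1_{\mathcal E}\ge w\sum_i\ell_i1_{\{w\ell_i\ge24\}}$. Keeping the unopened rows and using (17),
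$$
\mathbb E_{\mathbb Q}[p1_{\mathcal E}\mid\mathcal H]\ge\frac{wM}2\,\mathbb P\big(S_m\ge\log(24/w)\big).
$$

Both lower bounds are at least $\frac12\delta wM\,\mathbb P(S_m\ge\log(24/w))$. Integrating gives the stated bound for $\bar{\mathbb P}(\mathcal E)$, which is an average of the $\mathbb P_{G_\omega}(\mathcal E)$. ∎

From now on, $\varepsilon_0=6^{-d_0}\delta^2/100$.

**Proposition D.2.** *The lower bounds in Theorem 4.2, and the lower bound for $\mathcal T$ in Theorem 4.1, hold.*

*Proof.* *Fixed accuracy.* Let $\varepsilon\le\varepsilon_0$ and $k=\lfloor nI/(H+I)\rfloor$. Then $Hk\le Im$ and $Hk=n\Lambda(0)+\mathcal O(1)$. By the central limit theorem, the bound in Proposition D.1 is at least $6^{-d_0}\delta^2/12>6\varepsilon_0$ for large $n$.

Under (3), a relative error of at least $1/2$ has probability at most $4\varepsilon^2$. Therefore $\mathcal C(n,\varepsilon)\ge\delta M/8$.

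Under (2), halt the algorithm and return zero if it would exceed $\bar T/\varepsilon$ evaluations. A relative error of at least $1/2$ then has probability at most $2\varepsilon+4\varepsilon^2\le6\varepsilon_0$. Therefore $\mathcal T(n,\varepsilon)\ge\varepsilon\delta M/8$. In both cases (15) gives the rate $\Lambda(0)$.

*The constant in front of $\varepsilon^{-\gamma}$.* Let $s=s_\gamma$ and $k=\lfloor n\psi'(s)/(H+\psi'(s))\rfloor$, so that $Hk=m\psi'(s)+\mathcal O(1)$. By (18), for large $n$ the bound in Proposition D.1 is at least
$$
8\varepsilon_n^2:=\delta_3\,n^{-1/2}e^{m\psi(s)-sHk}
$$
for some $\delta_3>0$. Hence $\varepsilon_n\le1$ and $\mathcal C(n,\varepsilon_n)\ge\delta M/8$. By (15), (5) and (6), there is $\delta_4>0$ with
$$
\varepsilon_n^\gamma\,\mathcal C(n,\varepsilon_n)\ge\delta_4n^{-\gamma/4}\exp\Big\{\frac\gamma2\big[m\psi(s)+(2/\gamma-s)Hk\big]\Big\}=\delta_4n^{-\gamma/4}e^{n\Lambda(s_\gamma)}. \tag{19}
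$$

*Unbiased algorithms, averaged criterion.* Suppose that an unbiased algorithm satisfies (3) with $\varepsilon\le1$. Take $\varepsilon_n$ as above with $\gamma=2$, and average $\lceil\varepsilon_n^{-2}\rceil$ independent runs on the same data. The average has relative MSE at most $\varepsilon_n^2$. Thus $2\bar T\varepsilon_n^{-2}\ge\mathcal C(n,\varepsilon_n)$, and (19) completes the proof. ∎

### D.3 Unbiased Algorithms on Typical Data

Averaging a cheap unbiased algorithm would detect the contribution of one unusually likely codeword, without opening the row that holds it. The next proof makes this precise.

**Proposition D.3.** *There is $C<\infty$ such that $\mathcal T^{\rm u}(n,\varepsilon)\ge n^{-C}e^{n\Lambda(s_*)}$ for all $\varepsilon\le\varepsilon_0$ and all large $n$.*

*Proof.* *Parameters.* Let $s=s_*$ and $\lambda=(1+s)\psi'(s)-\psi(s)$. Strict convexity gives $\lambda>\psi'(s)>0$. Let $k$ be the least integer with $Hk\ge(n-k)\lambda+\log n$. Then $k$ and $m$ grow linearly in $n$, and
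$$
Hk=m\lambda+\log n+\mathcal O(1). \tag{20}
$$
Call row $i$ *heavy* if $\log\ell_i\ge m\psi'(s)$. Let $\varrho$ be the $\mathbb Q$-probability of this given $Y$. By (17) it does not depend on $Y$. By (17) and (18) it is at least a constant times $m^{-1/2}e^{-m\lambda}$. Thus $M\varrho\to\infty$.

Put $\Delta=we^{m\psi'(s)}$. Then $\Delta\le1$, and $M\Delta$ grows exponentially by (16). Moreover $M\Delta^2\ge6^{-d_0}\delta^2e^{2m\psi'(s)-Hk}$. By (20), (5) and (6),
$$
2m\psi'(s)-Hk=\frac{(1-s)Hk+2m\psi(s)}{1+s}+\mathcal O(\log n)=n\Lambda(s_*)+\mathcal O(\log n).
$$
It therefore suffices to show that, for large $n$, no unbiased algorithm satisfies (2) with $\bar T\le M\Delta^2/(2n^2)$. Suppose that one does.

*Averaging.* Call $(\omega,Y)$ *bad* if either conditional bound in (2) fails. This has $\bar{\mathbb P}$-probability at most $\varepsilon$, and hence $\mathbb Q$-probability at most $\varepsilon/\delta$.

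Let $\bar p$ be the average of $\nu=\lceil n/\Delta^2\rceil$ independent runs. If $(\omega,Y)$ is not bad, then $\bar p$ has conditional mean $p$ and conditional variance at most $p^2\Delta^2/n$. Its conditional expected cost is at most $\nu\bar T\le M/n$. Since $\mathbb Q(p>n^{1/4})\le n^{-1/4}$, Chebyshev's inequality gives
$$
\mathbb Q(|\bar p-p|\ge\Delta/4)\le\varepsilon/\delta+o(1). \tag{21}
$$

*Replacing one row.* Draw $(\omega,Y)$ and the seeds from $\mathbb Q$. Draw $\iota$ independently and uniformly from $\{1,\dots,M\}$. Form $\omega'$ by replacing row $\iota$ with a fresh uniform row conditioned to be heavy. We record three facts.

First, the law of $(\omega',Y)$ has density $(M\varrho)^{-1}\#\{\text{heavy rows}\}$ with respect to that of $(\omega,Y)$. This density has mean one and variance at most $1/(M\varrho)$. The two laws are therefore at total variation distance $o(1)$, and (21) also holds for $\omega'$.

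Second, compute $\bar p$ on $\omega$ and on $\omega'$ with the same seeds. The outputs agree unless the computation on $\omega$ opens row $\iota$. That computation is independent of $\iota$, so this has probability at most $\varepsilon/\delta+1/n$.

Third, let $p^\iota$ be the contribution to $p$ from signal paths that visit $O_\iota$ at one of the times $1,\dots,n$. The other paths contribute equally under $\omega$ and $\omega'$. The event $\mathcal A_\iota$ shows that $p^\iota(\omega')\ge\Delta$. A path visits at most $n$ of the sets $O_i$, so integrating over the uniform $Y$ gives $\mathbb E[p^\iota(\omega)]\le n/M$. Hence
$$
p(\omega',Y)-p(\omega,Y)\ge\Delta/2
$$
except with probability at most $2n/(M\Delta)=o(1)$.

Combine these facts with (21). With probability at least $1-3\varepsilon_0/\delta-o(1)>0$, a single number lies at distance less than $\Delta/4$ from each of two numbers that differ by at least $\Delta/2$. This is impossible. ∎

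## Appendix E: Proofs for the Examples

**Proposition E.1.** *Assumption (L) implies (V) with the same $H$. If, in (1), $a$ is $K$-Lipschitz with $K>0$, $b$ is bounded and Lipschitz, and $bb^T$ is uniformly positive definite, then (V) holds with $H=dK$.*

*Proof.* Under (L), $Q$ is a Gaussian density with fixed covariance, so it is bounded. Split $\mathbb R^d$ into the invariant subspaces on which the eigenvalues of $F$ have a common modulus $\rho$. On each of them, $\|F^j\|\le C(1+j)^d(1\vee\rho)^j$.

For $C$ large enough, $\max_{j\le n}|\xi_j|\le C\sqrt n$ with probability at least $1-c^{-2n}$. On this event each component of $X_k-F^kx_0$ has norm at most $C'n^{d+2}(1\vee\rho)^k$. The product of these balls has the required volume.

For (1), we use the density estimate of [18, Theorem 1.2]. For a Lipschitz drift and a bounded, uniformly elliptic, Hölder diffusion coefficient, it gives $Q(x,x')\le C\exp(-|x'-\zeta_1(x)|^2/C)$, where $\zeta_t$ is the flow of $\dot\zeta=a(\zeta)$. So $Q$ is bounded. Gronwall's lemma gives
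$$
|X_k-\zeta_k(x_0)|\le e^{Kk}\sup_{t\le n}\Big|\int_0^tb(X_u)\,dW_u\Big|.
$$
By the exponential martingale inequality, the supremum is at most $Cn$ with probability at least $1-c^{-2n}$, for $C$ large enough. ∎

*Proof of Proposition 5.1.* Let $F=e^H$, and take $\theta_0>0$ so small that
$$
G(x,y)=1+\theta_0\cos(2\pi y-x)+\theta_0\cos(4\pi y-Fx)
$$
belongs to $\mathcal G$. For any signal observed through $G$,
$$
\mathbb E\big[e^{2\pi\mathrm i(Y_n-2Y_{n-1})}\big]=\frac{\theta_0^2}4\,\mathbb E\big[e^{\mathrm i(X_n-FX_{n-1})}\big]. \tag{22}
$$
For the diffusion, $X_n-FX_{n-1}=\xi_n$. So (22) is a positive constant, which we call $8\varepsilon_1$.

Let $h=2^{-L}$. The Euler chain is a Gaussian autoregression with coefficient $F_L=(1+Hh)^{1/h}$ and innovation variance at least one. For this chain, the modulus of (22) is at most
$$
\frac{\theta_0^2}4\exp\Big\{-\frac12(F-F_L)^2F_L^{2(n-2)}\Big\}. \tag{23}
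$$

Under (3), Jensen's inequality gives $\int|p_n^L-p_n|\le\varepsilon$. Under (2), it gives $|p_n^L/p_n-1|\le\varepsilon$ on a set of probability at least $1-\varepsilon$. In that case $\int|p_n^L-p_n|=2\int(p_n-p_n^L)^+\le4\varepsilon$. Either way, (23) is at least $4\varepsilon_1$, so $(F-F_L)F_L^{n}\le C$.

We have
$$
\frac{H^2h}{2(1+H)}\le\log\frac F{F_L}\le\frac{H^2h}2 .
$$
The left inequality gives $hF_L^n\le C$. Since $F_L\ge1+H$, it follows that $nh$ is bounded. The right inequality then gives $F_L^n\ge F^n/C$. Hence $h\le Ce^{-Hn}$. ∎
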